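# Steering RedQueen Users: An Extremal Point of View

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user who runs the RedQueen algorithm posts at a rate proportional to how far her last post has sunk in her followers' feeds. Whoever fills those feeds therefore steers her. How much activity can a given supply of stories draw from such users?

We study this question for RedQueen with time-constant significance. If the feed does not react to the user and its stories have total weight $X$, she makes at most $\sqrt{2T\,\mathbb EX/\pi}$ posts in expectation by time $T$. The constant is sharp. For stories of equal weight we also identify extremal feeds, up to one post. Among non-reacting Cox feeds, the steady Poisson feed is extremal at every load. Among all non-reacting feeds, the evenly spaced feed is extremal when stories are sparse enough, and it is within 5% at every load.

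A platform that reacts to $n$ identical users can exceed the square-root bound by a factor of at most $1+1/(2n)$. For general audiences whose members do not affect each other, constant incentive rates are asymptotically optimal, even against a platform that foresees the users' random choices. This holds when the effective audience is large relative to the number of paid accounts, and users post often and see many stories per post.

## 1 Introduction

Zarezade, De, Upadhyay, Rabiee and Gomez-Rodriguez [1] give two algorithms for increasing social activity. RedQueen tells an individual when to post. Cheshire tells a platform when to pay for stories that will trigger further posts, and it assumes that users respond as a Hawkes process.

A user who follows the first algorithm violates the assumption of the second. Each story raises her intensity, but her own post resets it to zero, so her responses to different stories do not add up. This suggests a question: *if users run RedQueen, how should a given number of stories be timed to draw the most posts from them?*

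The question has a second reading. RedQueen's expected number of posts is proportional to her *position over time*, one of the two quality measures in the when-to-post experiments of [1]. The platform's best feed is thus the user's worst. The quadratic loss of [1] does not identify this feed, because up to a boundary term it depends only on the feed's volume. One might expect bursts that resonate with the user's posting cycle to do much better than a steady stream.

We show that they do not. At the user level, we prove a sharp bound for all feeds that do not react to the user (Theorem 6) and find extremal feeds for stories of equal weight (Theorems 7 and 8). At the platform level, for users who do not affect each other, we solve the open-loop problem with equal weights (Corollary 9) and bound the value of feedback (Corollary 10 and Theorem 11). Two technical points may be useful elsewhere.

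I. The usual balance equation for the mean intensity cannot distinguish feeds that react from feeds that do not. We run $n$ users on one feed and write a balance inequality for *each order statistic* of their intensities. A maximum principle then compares the result with the Gaussian isoperimetric function.

II. For a feed that does not react, the state of the control problem is a probability distribution. We construct explicit nonlinear potentials on distributions that certify steady feeds as global optima.

### 1.1 Related Work

RedQueen was introduced in [2], following the Poisson schedules of Karimi et al. [3]. In [1], its number of posts is estimated by simulation. Activity maximization has been studied for Hawkes users [1, 4]. We know of no earlier treatment for RedQueen users.

The RedQueen dynamics are those of a linear Galves–Löcherbach, or "counting", neuron with zero base rate. Baccelli and Taillefumier [5] study such neurons by rate conservation and obtain the stationary rate under steady Poisson input. We claim no novelty for steady-state rates such as those in Section 2.3. Our results compare them with all other inputs. The only earlier general bound we know is the one given by rate conservation, Eq. 2 below, which has $1$ in place of $2/\pi$.

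The extremality of steady input is a classical theme in queueing, for example in Ross's conjecture [6] and Hajek's theorem on deterministic arrivals [7]. There, steady input minimizes congestion, whereas here it maximizes the user's position. The closest result to Theorem 8 is Katriel's [8], which shows that constant inflow is optimal for a scalar bottleneck equation. In our language it treats a user whose rank is capped at one.

Several of our tools come from elsewhere. Packings of random intervals were studied in [9]. The equality case of our Eq. 3 is the recursion of Hall, Deckert and Wiseman [10], whose Gaussian limit was proved by McKeague and Levin [11]. Our comparison function is familiar from Bobkov's work [12], and Theorem 11 uses the concentration inequality of [13].

## 2 Preliminaries

We first describe feeds and the RedQueen rule. We then represent posts as a packing of intervals and evaluate two steady feeds.

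### 2.1 Feeds and RedQueen

Fix a window $[0,T]$. Let $r_j(t)$ be the rank of a broadcaster's latest post in the reverse chronological feed of follower $j$. RedQueen posts with intensity $u(t^-)$, where
$$u(t)=\sum_j\sqrt{s_j/q}\;r_j(t).$$
We take this rule as given. Throughout, the significances $s_j$ are constant in time and all ranks start at zero.

A story by another account raises $u$ by its *weight*, which is the sum of $\sqrt{s_j/q}$ over the followers it reaches. The broadcaster's own post resets $u$ to zero. A story placed at the instant of a post counts as coming after it.

A *feed* is an almost surely finite list of stories with times $t_j\in[0,T]$ and weights $w_j$. We write $M$ for the number of stories, $X$ for their total weight, and $N$ for the number of posts in $[0,T]$. We assume $\mathbb EX<\infty$. The feed has *equal weights* if every $w_j$ equals a constant $c$. This is the case for one follower, with $c=\sqrt{s/q}$.

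A feed is *oblivious* if it is drawn independently of the broadcaster's randomization. It may be deterministic, bursty or nonstationary. The feeds in the when-to-post model and experiments of [1] are oblivious. A feed is *reactive* if it may depend on the posts made so far.

Posts occur at rate $u$, and each lowers the intensity by $u$. For either kind of feed, therefore,
$$\mathbb EN=\mathbb E\int_0^Tu\,dt,\qquad \mathbb E\int_0^Tu^2\,dt=\mathbb EX-\mathbb Eu(T).\tag{1}$$
The Cauchy–Schwarz inequality gives
$$\mathbb EN\le\sqrt{T\,\mathbb EX}.\tag{2}$$

### 2.2 Posts as a Packing of Intervals

As in [1, Algorithm 1], give story $j$ an independent exponential clock $\xi_j$ of rate $w_j$. After a post at time $\tau$, or starting from $\tau=0$, the next post occurs at $\min\{t_j+\xi_j:t_j\ge\tau\}$. This is the classical greedy rule for interval scheduling, which gives the following (proven in Appendix A).

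**Proposition 1.** *For every realization, $N$ is the largest number of pairwise disjoint intervals $(t_j,t_j+\xi_j]$ contained in $[0,T]$.*

### 2.3 Two Steady Feeds

For equal weights $c$ and $\mathbb EM=m>0$, put $g=cT/m$. A small $g$ means a busy feed. Define
$$\theta_E(g)=\Big(\sum_{j\ge0}\prod_{i=1}^je^{-ig}\Big)^{-1},\qquad \theta_P(g)=\Big(\sum_{j\ge0}\prod_{i=1}^j\frac1{1+ig}\Big)^{-1}.$$
For integer $m$, the *evenly spaced* feed has stories at $0,T/m,\dots,(m-1)T/m$. The *steady Poisson* feed has constant intensity $m/T$. The two functions above are their long-run numbers of posts per story, and we need the following bounds (proven in Appendix A).

**Proposition 2.** *The evenly spaced feed gives $\mathbb EN\ge m\theta_E(g)-1$, and the steady Poisson feed gives $\mathbb EN\ge m\theta_P(g)-1$. Moreover, $\theta_E(g)\ge e^{-g/8}\sqrt{2g/\pi}$.*

## 3 A Local Problem: The Hardest Feed

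In this section we consider one broadcaster. We first bound her activity over all oblivious feeds and then look for the feeds that maximize it.

### 3.1 Problem Formulation

We wish to maximize $\mathbb EN$ over oblivious feeds with a given $\mathbb EX$. For one follower, the expected position over time is $R=\mathbb E\int_0^Tr\,dt$. Eq. 1 gives $\mathbb EN=cR$, so the same feeds maximize $R$.

Any improvement of the constant in Eq. 2 must use obliviousness. To see this, let a reactive feed place $k$ stories at time $0$ and $k$ more after each post. Then $u\equiv ck$, so $\mathbb EN=ckT$ and $\mathbb EX=ck(\mathbb EN+1)$. It follows that $\mathbb EN\ge\sqrt{T\,\mathbb EX}-\tfrac12$.

### 3.2 A Sharp Universal Bound

We use obliviousness only through the fact that many copies of the broadcaster can be run on the same feed.

Consider $n$ broadcasters with intensities $u_i(t^-)$ relative to a common filtration, and with no simultaneous posts. We say that they have a *common feed* if the stories are adapted to this filtration and a story of weight $w$ raises each $u_i$ by at most $w$. Such a feed may be reactive.

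Sort the intensities as $u_{(1)}\ge\dots\ge u_{(n)}$. Set $u_{(n+1)}=0$ and $L_k=u_{(1)}+\dots+u_{(k)}$. Each order statistic obeys its own balance inequality (proven in Appendix B).

**Lemma 3.** *For $1\le k\le n$, the norm $\ell_k=\big(\mathbb E\int_0^TL_k^2\,dt\big)^{1/2}$ is finite, and*
$$\mathbb E\int_0^T\big(u_{(k)}-u_{(k+1)}\big)L_k\,dt\le\mathbb EX.$$

Now $u_{(k)}-u_{(k+1)}=2L_k-L_{k-1}-L_{k+1}$. Applying Cauchy–Schwarz to the two cross terms gives
$$\ell_k\,(2\ell_k-\ell_{k-1}-\ell_{k+1})\le\mathbb EX\quad(1\le k\le n),\qquad\ell_0=0,\quad\ell_{n+1}=\ell_n.\tag{3}$$
The timing of the feed has disappeared from this system, and a maximum principle bounds its solutions (proven in Appendix C).

**Lemma 4.** *Every nonnegative solution of Eq. 3 satisfies $\ell_n\le(n+\frac12)\sqrt{2\,\mathbb EX/\pi}$.*

Since $L_n$ is the total intensity, the expected total number of posts is at most $\sqrt T\,\ell_n$. This proves the following.

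**Theorem 5.** *For $n$ broadcasters with a common feed, possibly reactive,*
$$\mathbb E\sum_{i=1}^nN_i\le\Big(n+\frac12\Big)\sqrt{\frac{2T\,\mathbb EX}{\pi}}.$$

Given an oblivious feed, run $n$ copies of one broadcaster on it with independent clocks. The left side is then $n\,\mathbb EN$. Dividing by $n$ and letting $n\to\infty$ gives our main bound.

**Theorem 6.** *For every oblivious feed and any number of followers,*
$$\mathbb EN\le\sqrt{\frac{2T\,\mathbb EX}{\pi}}.$$
*The constant $2/\pi$ cannot be lowered.*

Sharpness follows from Proposition 2, by taking evenly spaced feeds with $m\to\infty$ and $c,T$ fixed.

**Budget and position.** For one follower and an oblivious feed, Theorem 6 reads
$$\mathbb EN\cdot R\le\frac2\pi\,T\,\mathbb EM.$$
Compare a broadcaster who posts as a Poisson process of constant rate $\lambda$. A story at time $t$ adds $(1-e^{-\lambda(T-t)})/\lambda$ to her position over time. Apart from stories near the end of the window, her product is therefore $T\,\mathbb EM$. Up to this edge effect, RedQueen's position is at least 36% lower at the same budget, on every oblivious feed.

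The theorem also gives a safe way to set $q$ without simulation. The choice $\sqrt{s/q}=\pi N_0^2/(2T\,\mathbb EM)$ guarantees $\mathbb EN\le N_0$.

### 3.3 Extremal Feeds at a Fixed Load

Theorem 6 is tight for busy feeds. At a fixed load, the indivisibility of stories matters.

**Arbitrary timing.** When story times can be chosen freely, we obtain the following (proven in Appendix D).

**Theorem 7.** *Consider an oblivious feed with equal weights $c$ and $\mathbb EM=m$, and let $g=cT/m$.*

1. *If $g\ge\log2$, then $\mathbb EN\le m\,\theta_E(g)$.*
2. *For every $g>0$, $\mathbb EN\le e^{\min\{g/8,\,1/20\}}\,m\,\theta_E(g)$.*

By Proposition 2, and up to one post, even spacing is optimal for $g\ge\log2$ and attains at least 95% of the optimum at every load.

**Timing through an intensity.** In [1] the control signal is an intensity. Call an oblivious feed a *Cox feed* if, given a possibly random integrable function $v\ge0$, it is a Poisson process with intensity $v(t)$. In this class the answer is exact at every load (proven in Appendix E).

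**Theorem 8.** *Every Cox feed with equal weights $c$ and $\mathbb EM=m$ satisfies*
$$\mathbb EN\le m\,\theta_P(cT/m).$$
*The steady Poisson feed attains this bound up to one post. The function $\nu_c(\gamma)=\gamma\,\theta_P(c/\gamma)$, with $\nu_c(0)=0$, is concave.*

A stationary linear Hawkes process with exponential kernel is a Cox process with a random intensity [14, Proposition 2.1]. Theorem 8 therefore covers the stationary version of the one-follower feed model of [1]. At a fixed mean feed rate, RedQueen's long-run position is worst when there is no self-excitation.

## 4 A Global Problem: Activity Maximization with RedQueen Users

We now take the platform's side. We first treat open-loop intensities and then ask what feedback can add.

### 4.1 Problem Formulation

The platform can pay $K$ accounts for a total of at most $B>0$ stories in expectation. A story from account $k$ has weight $w_{ik}\ge0$ for broadcaster $i\in\{1,\dots,n\}$. The broadcasters run RedQueen with independent clocks, and their posts do not affect each other's ranks. The goal is to maximize $\mathbb E\sum_iN_i$.

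### 4.2 Open-Loop Incentives

Suppose the platform chooses the accounts' Poisson intensities in advance, possibly at random. Each broadcaster then faces a Cox feed, so Theorem 8 applies to each of them.

**Corollary 9.** *Suppose broadcaster $i$ is exposed to a set $F_i$ of accounts and to an independent Poisson background of constant rate $\gamma_i\ge0$, all with weight $c_i$. Then no open-loop intensities give more expected posts than*
$$T\max_{v\ge0,\ \sum_kv_k\le B/T}\ \sum_{i=1}^n\nu_{c_i}\Big(\gamma_i+\sum_{k\in F_i}v_k\Big).$$
*This is a concave program. Constant intensities equal to a maximizer attain its value up to one post per broadcaster.*

### 4.3 Incentives with Feedback

In this subsection there is no background traffic.

**Identical broadcasters.** Theorem 5 and Proposition 2 give the following.

**Corollary 10.** *Let $K=1$, let $w_{i1}=c$ for all $i$, and let $B$ be an integer. Every reactive strategy yields at most $(n+\frac12)\sqrt{2cTB/\pi}$ expected posts. Even spacing yields at least $n\big(e^{-cT/(8B)}\sqrt{2cTB/\pi}-1\big)$.*

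For a busy feed and a long window, feedback thus gains a factor of at most about $1+1/(2n)$. For $n=1$, Eq. 2 and the example in Section 3.1 show that the limiting gain is exactly $\sqrt{\pi/2}$.

**General audiences.** For an arbitrary nonzero weight matrix, define
$$V=\max_{b\ge0,\ \sum_kb_k\le B}\ \sum_{i=1}^n\sqrt{\frac{2T}\pi\sum_kw_{ik}b_k},\tag{4}$$
$$D=\max_k\sum_iw_{ik},\qquad n_{\rm eff}=\frac{V^2}{TBD},\qquad\eta=\frac{K\log(2+B)}{\min\{n_{\rm eff},V\}}.$$
The quantity $n_{\rm eff}$ is an effective audience size. For example, it equals $2n/\pi$ when the weights are those of a biregular bipartite graph with equal edge weights.

We call a strategy *clairvoyant* if it may depend on all the broadcasters' clocks, including those of stories not yet posted. Reactive strategies are a special case. Even this information helps little when $\eta$ is small (proven in Appendix F).

**Theorem 11.** *If $\eta\le1$, every clairvoyant strategy satisfies*
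$$\mathbb E\sum_iN_i\le(1+7\eta^{1/3})\,V.$$
*If $b$ is a maximizer in Eq. 4, independent Poisson posting at the constant rates $b_k/T$ gives*
$$\mathbb E\sum_iN_i\ge V-\sum_i\Big(1+\frac{2T}\pi\max_kw_{ik}\Big).$$

Constant rates are therefore asymptotically optimal whenever $\eta\to0$ and $\sum_i(1+T\max_kw_{ik})=o(V)$. The second condition holds if each broadcaster posts many times and the weight she receives per post is much larger than that of any single story.

## 5 Numerical Illustration

The table gives long-run posts per story for equal weights. The entries are evaluated from the formulas above and involve no simulation.

| $g$ | Steady Poisson | Evenly spaced | Bound of Theorem 6 | Bound of Eq. 2 |
|---|---|---|---|---|
| 0.01 | 0.0777 | 0.0797 | 0.0798 | 0.1000 |
| 0.1 | 0.231 | 0.249 | 0.252 | 0.316 |
| 1 | 0.582 | 0.704 | 0.798 | 1.000 |

In the first two rows, no oblivious feed improves on even spacing by more than 1.3%. In the last row, Theorem 7 shows that none improves on it at all.

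## 6 Conclusions

We found the sharp constant in the square-root law for RedQueen's activity on oblivious feeds. We identified extremal feeds for stories of equal weight, and showed that feedback adds little for large non-interacting audiences with busy feeds.

Two questions remain open. For $g<\log2$ we expect even spacing to be exactly optimal, but we prove this only up to the factor in Theorem 7. We also give no optimal strategy for broadcasters who bury each other's posts, although Theorem 5 still applies when those posts are counted as stories.

## Appendix A: Proofs of Propositions 1 and 2

**Proposition 1.** The intervals that trigger posts are disjoint. Conversely, list any disjoint family from left to right. If post $i-1$ occurs no later than the end of interval $i-1$, then the story of interval $i$ is eligible to trigger post $i$. Hence post $i$ occurs no later than the end of interval $i$, and the claim follows by induction. The mirror image of this argument shows that the greedy rule run from right to left is also optimal.

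**Proposition 2.** By Wald's identity, a renewal process with mean gap $\mu$ has at least $t/\mu-1$ expected renewals by time $t$.

For the evenly spaced feed, measure time in slots of length $T/m$. At the start, or after a slot containing a post, the next $j$ slots contain no post with probability $\prod_{i\le j}e^{-ig}$. The mean gap is therefore $1/\theta_E(g)$ slots.

For the Poisson feed, rescale time so that $c=1$ and the feed rate is $\gamma=1/g$. A gap exceeds $t$ with probability $\exp(-\gamma t+\gamma(1-e^{-t}))$. Expanding in powers of $1-e^{-t}$ gives
$$\int_0^\infty e^{-\gamma t+\gamma(1-e^{-t})}\,dt=\sum_{j\ge0}\frac{\gamma^j}{\gamma(\gamma+1)\cdots(\gamma+j)}=\frac1{\gamma\,\theta_P(g)}.\tag{5}$$

Finally, Poisson summation gives
$$\frac1{\theta_E(g)}=\frac{e^{g/8}}2\sum_{j\in\mathbb Z}e^{-g(j+1/2)^2/2}=e^{g/8}\sqrt{\frac\pi{2g}}\sum_{k\in\mathbb Z}(-1)^ke^{-2\pi^2k^2/g}.$$
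The last sum is at most $1$, by the alternating series bound. ∎

## Appendix B: Proof of Lemma 3

Break ties by index. When one of the top $k$ broadcasters posts, the $k$-th order statistic falls from $u_{(k)}$ to $u_{(k+1)}$. Such posts occur at total rate $L_k$, and other posts leave the $k$-th order statistic unchanged. A story of weight $w$ raises it by at most $w$.

The order statistic starts at zero and stays nonnegative, so its total fall is at most $X$. By the compensation formula, its expected total fall is $\mathbb E\int_0^T(u_{(k)}-u_{(k+1)})L_k\,dt$. This proves the inequality.

Summation by parts gives $\sum_k(u_{(k)}-u_{(k+1)})L_k=\sum_iu_i^2$. Hence $\mathbb E\int_0^T\sum_iu_i^2\,dt\le n\,\mathbb EX$, and each $\ell_k$ is finite. ∎

## Appendix C: Proof of Lemma 4

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. On $[0,2n+1]$ define
$$I(x)=(2n+1)\,\varphi\Big(\Phi^{-1}\Big(\frac x{2n+1}\Big)\Big).$$
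This function is continuous and concave, and it satisfies $I''=-1/I$ in the interior. Also $I(0)=0$, $I(n+1)=I(n)$ and $I\le(n+\frac12)\sqrt{2/\pi}$.

Since $1/I$ is convex, Jensen's inequality gives, for $1\le k\le n$,
$$2I(k)-I(k-1)-I(k+1)=\int_{-1}^1\frac{1-|s|}{I(k+s)}\,ds\ge\frac1{I(k)}.$$

Let $\rho=\max_{1\le k\le n}\ell_k/I(k)$, and let $k$ attain the maximum. The boundary conditions ensure that $\ell_{k\pm1}\le\rho I(k\pm1)$, including when $k=1$ or $k=n$. By Eq. 3,
$$\mathbb EX\ge\rho^2I(k)\big(2I(k)-I(k-1)-I(k+1)\big)\ge\rho^2.$$
Therefore $\ell_n\le\rho I(n)\le(n+\frac12)\sqrt{2\,\mathbb EX/\pi}$. ∎

## Appendix D: Proof of Theorem 7

Rescale time so that $c=1$. Fix a parameter $g\ge\log2$, write $\theta=\theta_E(g)$, and set
$$a_k=\theta^2\sum_{i\ge k}e^{-gi(i+1)/2},\qquad\beta=\sum_{k\ge1}ka_k,\qquad\alpha=\theta-g\beta.$$
We show that every deterministic feed satisfies
$$\mathbb EN\le\alpha M+\beta T.\tag{6}$$
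Averaging over an oblivious feed and taking $g=T/m$ then proves part 1.

**A backward scan.** Scan the stories from last to first, keeping a barrier that is initially at $T$. Select story $j$ if $t_j+\xi_j$ does not exceed the barrier, and in that case move the barrier to $t_j$. By Appendix A, exactly $N$ stories are selected.

Let $z\in[0,T]$ be the distance from the scan position to the barrier. Initially $z=0$. Moving to the next story adds a deterministic gap to $z$, and these gaps total at most $T$. That story is then selected with conditional probability $1-e^{-z}$, in which case $z$ becomes $0$.

Put $x_k=\mathbb Ee^{-kz}$. Examining a story selects it with probability $y=1-x_1$ and replaces $x_k$ by $y+x_{k+1}$. The potential $W=-\sum_{k\ge1}a_k\log x_k$ is nonnegative and starts at zero. A gap of length $d$ raises it by $\beta d$. An examination lowers it by
$$\delta=\sum_{k\ge1}a_k\log\frac{y+x_{k+1}}{x_k}.$$
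The values of $\delta$ therefore total at most $\beta T$. To obtain Eq. 6, it suffices to prove $y\le\alpha+\delta$ at each examination.

**The case $y\ge1/3$.** Let $x_k^*=a_ke^{gk(k-1)/2}/\theta$. Direct substitution gives
$$a_1=\theta(1-\theta),\qquad x_1^*=1-\theta,\qquad\theta+x_{k+1}^*=e^{gk}x_k^*,\qquad\frac{x_{k+1}^*}{\theta+x_{k+1}^*}=\frac{a_{k+1}}{a_k}.$$
By concavity of the logarithm,
$$a_k\log\frac{y+x_{k+1}}{x_k}\ge gka_k+(a_k-a_{k+1})\log\frac y\theta+a_{k+1}\log\frac{x_{k+1}}{x_{k+1}^*}-a_k\log\frac{x_k}{x_k^*}.$$
The sum over $k$ telescopes, because $\log(x_k/x_k^*)=O(k)$ and $ka_k\to0$. Writing $\operatorname{logit}y=\log\frac y{1-y}$, we obtain
$$\delta\ge g\beta+\theta(1-\theta)\,(\operatorname{logit}y-\operatorname{logit}\theta).$$

It remains to show that
$$F(y)=\operatorname{logit}y-\operatorname{logit}\theta-\frac{y-\theta}{\theta(1-\theta)}\ge0\qquad\text{on }[1/3,1).$$
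We have $\theta\ge\theta_E(\log2)>3/5$. The function $F$ increases on $(0,1-\theta)$, decreases on $(1-\theta,\theta)$ and increases afterwards, with $F(\theta)=0$. So only $F(1/3)$ needs checking. This value is increasing in $\theta$ for $\theta>1/2$, and at $\theta=3/5$ it equals $10/9-\log3>0$. Hence $\delta\ge g\beta+y-\theta=y-\alpha$.

**The case $y<1/3$.** We have $\delta\ge0$, since
$$y+x_{k+1}-x_k=\mathbb E\big[(1-e^{-z})(1-e^{-kz})\big]\ge0.$$
It therefore suffices to show that $\alpha\ge1/3$. Put $\psi=1/\theta\in[1,5/3]$ and $h_i=gi(i+1)/2$. Then
$$\alpha=\frac{\psi-S}{\psi^2},\qquad S=\sum_{i\ge1}h_ie^{-h_i}.$$
The first term of $S$ is at most $1/e$. The others decrease in $g$ and total less than $0.34$ at $g=\log2$. Thus $S<0.71$, which gives $\alpha\ge1/3$ for $1.2\le\psi\le5/3$. If $\psi<1.2$, then $g>1.6$ and $S<0.4$, so $\alpha>0.6/1.44>1/3$. This proves Eq. 6.

**Part 2.** For $g\le0.4$, combine Theorem 6 with Proposition 2. For $g\ge\log2$, use part 1.

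For $0.4\le g\le\log2$, apply Eq. 6 with the parameter $\log2$, for which $\alpha<0.358$ and $\beta<0.364$. This gives $\mathbb EN/m\le0.358+0.364g$. The function $e^{1/20-g/8}\sqrt{2g/\pi}$ is concave on this interval. It exceeds that line at both endpoints, since $0.5046>0.5036$ and $0.640>0.611$, and hence on the whole interval. Proposition 2 completes the proof. ∎

## Appendix E: Proof of Theorem 8

Rescale time so that $c=1$. Fix $\gamma>0$ and let $\nu=\nu_1(\gamma)$. For a continuous function $a\ge0$ on $[0,1]$, put $A(p)=\int_0^pa$. For a bounded random variable $Y\ge0$, define
$$\Psi(Y)=\int_0^\infty\Big[A\big(\mathbb P(Y>x)\big)+a\big(\mathbb P(Y>x)\big)\,\mathbb E[Y;Y>x]\Big]dx.$$

**Step 1: a balance inequality.** Let the intensity $v$ be deterministic. The pairs $(t_j,t_j+\xi_j)$ form a Poisson process with density $v(s)e^{-(t-s)}$ on $\{s<t\}$. After a post at time $\tau$, the points with $s\ge\tau$ are independent of the posts so far. Relative to its own history, the posting process therefore has intensity
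$$Y_t=h(\tau_t,t),\qquad h(s,t)=\int_s^te^{-(t-s')}v(s')\,ds'.$$
Here $\tau_t$ is the time of the last post before $t$, or $0$ if there is none. In particular, $Y_t$ is bounded and $\mathbb EN=\int_0^T\mathbb EY_t\,dt$.

For $0<s\le t$, let $G(s,t)=\mathbb P(\tau_t<s)$. This function is absolutely continuous in $t$, with $G(s,s)=1$ and $\partial_tG=-\mathbb E[Y_t;\tau_t<s]$. The function $t\mapsto e^{-(t-s)}A(G(s,t))$ starts at $A(1)$ and stays nonnegative. Hence
$$\int_s^Te^{-(t-s)}\Big[A(G)+a(G)\,\mathbb E[Y_t;\tau_t<s]\Big]dt\le A(1).$$

Multiply by $v(s)$, integrate over $s$, and exchange the integrals. For fixed $t$, substitute $x=h(s,t)$. For $v(s)\,ds$-almost every $s$, the events $\{\tau_t<s\}$ and $\{Y_t>h(s,t)\}$ coincide. We obtain
$$\int_0^T\Psi(Y_t)\,dt\le A(1)\int_0^Tv\,dt.\tag{7}$$

**Step 2: the choice of $a$.** For $0\le y\le\gamma$, let
$$f(y)=\int_0^\infty e^{-\gamma t+(\gamma-y)(1-e^{-t})}\,dt.$$
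Then $f'<0<f''$, and $f(0)=1/\nu\ge1/\gamma$ by Eq. 5. Integrating the $t$-derivative of the integrand gives the first identity below. Differentiating it gives the other two:
$$(\gamma-y)f'=yf-1,\qquad(\gamma-y)f''=(1+y)f'+f,\qquad(\gamma-y)f'''=(2+y)f''+2f'.\tag{8}$$

Next, for $t\ge0$ put
$$y=\gamma(1-e^{-t}),\qquad\ell=\nu e^{-\gamma t+y},\qquad p=\int_t^\infty\ell\,dt'.$$
As $t$ increases, $p$ decreases from $1$ to $0$. Regard $y$ and $\ell$ as functions of $p$, and let a dot denote $d/dp$. Then
$$\dot\ell=y,\qquad\dot y=-\frac{\gamma-y}\ell,\qquad\ell(0)=0,\qquad\ell(1)=\nu,\qquad y(1)=0.$$
In particular, $\ell$ is concave, so $\ell(p)\ge\nu p$.

Choose $a(p)=-\nu f'(y(p))$. This function is positive and absolutely continuous on $[0,1]$, with
$$\dot a=\frac{\nu(\gamma-y)f''}\ell\ge0,\qquad a(1)=\frac\nu\gamma\le1.$$

Define $Z=\dot a/2+ay/\ell$. Then $Z=\nu\zeta(y)/\ell$, where $\zeta=\frac12(\gamma-y)f''-yf'$. By Eq. 8, $\zeta'=\frac12(1-y)f''$ and $\gamma f''(0)=1/\nu-1/\gamma$. Consequently
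$$-\dot Z=\frac{\dot a}{2\ell}+\frac{ay^2}{\ell^2},\qquad Z(1)=\frac{1-a(1)}{2\nu}.\tag{9}$$

**Step 3: a static inequality.** Given a bounded $Y\ge0$, let $L(p)$ be the integral over $[0,p]$ of its nonincreasing quantile function. Then $\mathbb EY=L(1)$ and $\mathbb E[Y;Y>x]=L(\mathbb P(Y>x))$.

For absolutely continuous $\chi$ with $\chi(0)=0$, Fubini's theorem gives $\int_0^\infty\chi(\mathbb P(Y>x))\,dx=\int_0^1\dot\chi\dot L\,dp$. Taking $\chi=A+aL$,
$$\Psi(Y)=\int_0^1\big(a\dot L+a\dot L^2+\dot aL\dot L\big)\,dp.$$
Eq. 9 lets us complete the square, in the manner of Picone's identity:
$$a\dot L^2+\dot aL\dot L=a\Big(\dot L-\frac{yL}\ell\Big)^2+\frac d{dp}\big(ZL^2\big)+\frac{\dot aL^2}{2\ell}.$$
As $p\to0$ we have $ZL^2\to0$, because $Z=O(1/p)$ and $L=O(p)$.

Let $\varpi$ be the nonnegative measure $\dot a\,dp+(1-a(1))\delta_1$, where $\delta_1$ is the unit mass at $1$. Integrating the last identity, and integrating $a\dot L$ by parts, gives
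$$\mathbb EY-\Psi(Y)=\int\Big(L-\frac{L^2}{2\ell}\Big)d\varpi-\int_0^1a\Big(\dot L-\frac{yL}\ell\Big)^2dp.$$
The choice $L=\ell$ maximizes the first integrand pointwise and makes the second vanish. For this choice, $L(1)=\nu$ and
$$\Psi=\int_0^1\Big(ay+y\,\frac d{dp}(a\ell)\Big)dp=\int_0^1a\,(y-\ell\dot y)\,dp=\gamma A(1).$$
Hence every bounded $Y\ge0$ satisfies $\mathbb EY\le\nu-\gamma A(1)+\Psi(Y)$.

**Step 4: conclusion.** Apply this inequality to $Y_t$, integrate over $t$, and use Eq. 7:
$$\mathbb EN\le\nu T+A(1)\Big(\int_0^Tv\,dt-\gamma T\Big).$$
For a Cox feed, average over $v$ and take $\gamma=m/T$. This proves the upper bound, and Proposition 2 gives attainment.

Finally, take $v\equiv\gamma'$ and let $T\to\infty$. This yields $\nu_1(\gamma')\le\nu_1(\gamma)+A(1)(\gamma'-\gamma)$. Thus $\nu_1$ has a supporting line at every $\gamma>0$ and is concave. So is $\nu_c(\gamma)=c\,\nu_1(\gamma/c)$. ∎

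## Appendix F: Proof of Theorem 11

We use the following result of Boucheron, Lugosi and Massart [13]. Let $Z\ge0$ be a function of finitely many independent variables. Suppose that for each $e$ there is a function $Z_e$ of all variables but the $e$-th such that $0\le Z-Z_e\le1$ and $\sum_e(Z-Z_e)\le Z$. Then
$$\log\mathbb Ee^{\varepsilon Z}\le(e^\varepsilon-1)\,\mathbb EZ\qquad(\varepsilon\ge0).\tag{10}$$

**Rounding the story times.** Let $\xi_{ikj}$ be broadcaster $i$'s clock for the $j$-th story of account $k$, ignoring pairs with $w_{ik}=0$. Cut $[0,T]$ into $J$ cells of length $\Delta=T/J$. A *profile* $\sigma\in\{0,1,\dots\}^{KJ}$ lists how many stories each account posts in each cell. It determines the right endpoint $\hat t_{kj}$ of the cell containing story $(k,j)$.

For a fixed profile, define $Z_\sigma$ as the sum over broadcasters $i$ of two counts:

- the number of stories with $\xi_{ikj}\le\Delta$;
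- among the other stories, the largest number of disjoint intervals $(\hat t_{kj},\hat t_{kj}+\xi_{ikj}-\Delta]$ contained in $[0,T]$.

Each shortened interval lies inside the corresponding true interval. By Proposition 1, $\sum_iN_i\le Z_{\hat\sigma}$, where $\hat\sigma$ is the profile that the strategy actually produces.

**A fixed profile.** Let $X_i(\sigma)$ be the total weight that broadcaster $i$ receives under $\sigma$. Her first count has mean at most $\Delta X_i(\sigma)$. Given which clocks exceed $\Delta$, the residual clocks are independent exponentials with the original rates. Her second count is then the number of posts on an oblivious feed of weight at most $X_i(\sigma)$. By Theorem 6,
$$\mathbb EZ_\sigma\le\mu(\sigma):=\sum_i\Big(\Delta X_i(\sigma)+\sqrt{2TX_i(\sigma)/\pi}\Big).$$

Deleting one triple $(i,k,j)$ lowers $Z_\sigma$ by zero or one. It can lower it only if the triple belongs to a fixed optimal family, which has $Z_\sigma$ members. So Eq. 10 applies to $Z_\sigma$.

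**The chosen profile.** Let $H(\sigma)=\sum_e\log\big((\sigma_e+1)(\sigma_e+2)\big)$, where the sum is over the $KJ$ entries of $\sigma$. Then $\sum_\sigma e^{-H(\sigma)}=1$. Bounding the term of the realized profile by the sum over all profiles gives
$$\mathbb E\exp\big(\varepsilon Z_{\hat\sigma}-(e^\varepsilon-1)\mu(\hat\sigma)-H(\hat\sigma)\big)\le1.$$

By Jensen's inequality and the budget constraint, $\mathbb E\mu(\hat\sigma)\le V+\Delta BD$ and $\mathbb EH(\hat\sigma)\le2KJ\log(2+B)$. We use $x\le e^x-1$, and $e^\varepsilon-1\le\varepsilon(1+\varepsilon)$ for $0<\varepsilon\le1$. These give
$$\mathbb E\sum_iN_i\le(1+\varepsilon)\Big(V+\frac{TBD}J\Big)+\frac{2KJ\log(2+B)}\varepsilon.$$
Take $J=\lceil V/(\varepsilon n_{\rm eff})\rceil$, so that $TBD/J\le\varepsilon V$. The right side is then at most $(1+3\varepsilon+4\eta/\varepsilon^2)V$. Choosing $\varepsilon=\eta^{1/3}$ proves the upper bound.

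**The lower bound.** Fix a broadcaster $i$. Let $w=\max_kw_{ik}$ and $x=\sum_kw_{ik}b_k/T$. We may assume $x>0$. Her posts form a renewal process whose gaps have cumulative hazard
$$\sum_k\frac{b_k}T\int_0^t(1-e^{-w_{ik}s})\,ds\ \ge\ \frac x{w^2}\,(wt-1+e^{-wt})\ \ge\ \frac{xt^2}{2+wt}.$$
The first inequality holds because $(1-e^{-ws})/w$ decreases in $w$. The second is equivalent to $\tanh(wt/2)\le wt/2$.

A gap is therefore stochastically at most $\sqrt{2\mathcal E/x}+w\mathcal E/x$, where $\mathcal E$ is a standard exponential variable. Its mean is at most $\sqrt{\pi/(2x)}+w/x$. By Wald's identity,
$$\mathbb EN_i\ge\frac T{\sqrt{\pi/(2x)}+w/x}-1\ge T\sqrt{\frac{2x}\pi}-\frac{2Tw}\pi-1.$$
Summing over $i$ completes the proof. ∎
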